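# A Three-Halves Law for Active Learning with Convex Losses

Claude

*Autonomous unpublished manuscript*

## Abstract

We compare the minimax rates of proper active and passive learning for convex losses under bounded noise. For bounded parametric classes whose risk minimizer depends on the noise, we prove under every marginal distribution that about $n^{3/2}$ passive labels do as well as $n$ active ones. The exponent $3/2$ is sharp, and we find every pair of active and passive rate exponents that can occur. For convex finite-dimensional classes with noise bounded away from zero, the savings fall to a constant factor.

## 1 Introduction

Under bounded label noise, active learning can reduce the excess 0-1 risk exponentially fast. Practical methods, however, usually minimize a convex surrogate for the 0-1 loss. Hanneke and Yang (2010) showed that the surrogate risk behaves differently. They constructed marginal distributions under which every proper active learner has worst-case excess risk $\Omega(1/n)$, both for smooth strictly convex losses and, with one particular function class, for more general convex losses.

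That bound rules out a faster rate only where passive learning already achieves $1/n$, and only for the marginals constructed. Later work improved the constant in the $1/n$ rate for least squares and maximum likelihood (Sabato and Munos, 2014; Chaudhuri, Kakade, Netrapalli, and Sanghavi, 2015). It also gave dimension-dependent lower bounds for squared and absolute losses under worst-case designs (Chen and Price, 2019; Chen and Dereziński, 2021; Gajjar, Kumar, Makkar, Musco, and Zhou, 2026). To our knowledge, the general question has remained open: given a convex loss, a class, and a marginal, how much faster than the passive minimax rate can the active one be?

We answer this question for bounded parametric classes. Write $\mathrm{Act}(n)$ and $\mathrm{Pas}(n)$ for the two minimax risks. Whenever the risk minimizer depends on the noise, Theorem 1 gives

$$\mathrm{Act}(n)\ \ge\ c\max\{1/n,\ \mathrm{Pas}(n^{3/2})\},$$

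with an extra logarithmic factor in the passive sample size for nonlinear classes. If the two rates are $n^{-a}$ and $n^{-b}$, the same theorem forces

$$\frac12\le a\le 1,\qquad \frac{2a}{2a+1}\le b\le a. \tag{1}$$

Theorem 2 shows that every such pair occurs for the hinge loss with two parameters. In particular, active learning *can* improve the rate for a convex loss, from $n^{-2/3}$ to $n^{-1+o(1)}$ under a uniform marginal. Theorem 3 addresses the question of constant factors, which Hanneke and Yang left open. For convex finite-dimensional classes with noise bounded away from zero, it bounds the savings over empirical risk minimization by a factor that does not involve the dimension.

The exponent $3/2$ arises as follows. With $n$ labels, no algorithm can reliably detect a relative change of order $n^{-1/2}$ in the noise rates. If an active learner succeeds anyway, the optimal function must be nearly unaffected by all such changes. This stability bounds the variance that a passive learner faces by about $\sqrt n$ times the excess risk, so $\sqrt n$ times more labels suffice. An analogous trade-off is known for the 0-1 loss, where noise rate $\nu$ costs order $\nu^2/\epsilon^2$ active labels and $\nu/\epsilon^2$ passive ones (Kääriäinen, 2006; Beygelzimer, Dasgupta, and Langford, 2009).

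These results concern the surrogate risk itself. They do not limit algorithms that use a surrogate only as a means of reducing the 0-1 risk (Hanneke and Yang, 2019; Ganju, Aiyer, Sriraman, and Sridharan, 2025).

Section 2 sets up the model, and Section 3 collects tools. Sections 4, 5, and 6 prove the three theorems, and Section 7 discusses their scope.

## 2 Definitions and Notation

Fix a distribution of $X$ on $\mathcal X$, a noise bound $\eta\in(0,1/2)$, and a class $\mathcal F$ of functions $\mathcal X\to[-B,B]$. We assume that $\mathcal F$ is compact in the supremum norm and has pseudo-dimension at most $d$, where $1\le d<\infty$. We call $\mathcal F$ *linear* if its span $V$ has dimension at most $d$; a linear class need not be convex. Let $\Lambda(n)=1$ if $\mathcal F$ is linear, and $\Lambda(n)=\log n$ otherwise. We make the usual measurability assumptions and omit the argument $X$ inside expectations.

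An *$\eta$-bounded-noise* distribution is specified by a classifier $h\in\mathcal H=\{\mathrm{sign}(f):f\in\mathcal F\}$ and a *noise function* $\nu:\mathcal X\to[0,\eta]$, through $\mathbb P(Y\ne h(x)\mid X=x)=\nu(x)$. For a loss $\ell$, let

$$R_{h,\nu}(f)=\mathbb E\,\ell(Yf(X)),\qquad R^*_{h,\nu}=\inf_{f\in\mathcal F}R_{h,\nu}(f),\qquad \mathcal E_{h,\nu}(f)=R_{h,\nu}(f)-R^*_{h,\nu}.$$

We drop the subscript $h$ when it is fixed.

An *active* algorithm sees the unlabeled part of an infinite i.i.d. sequence $(X_i,Y_i)$, requests $n$ labels adaptively, and returns $\hat f\in\mathcal F$. A *passive* algorithm requests $Y_1,\dots,Y_n$. Both may be randomized and may depend on the marginal. We define $\mathrm{Act}(n)$ and $\mathrm{Pas}(n)$ as the infimum of $\sup_{h,\nu}\mathbb E\,\mathcal E_{h,\nu}(\hat f)$ over algorithms of the respective kind.

The problem is *noise-sensitive* if, for some $h\in\mathcal H$, no single $f\in\mathcal F$ minimizes $R_{h,\nu}$ for all $\nu$.

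### 2.1 Loss Functions

We allow any convex nonincreasing $\ell:\mathbb R\to[0,\infty)$ whose right derivative at $0$ is $-\lambda<0$. This includes the hinge, squared hinge, logistic, and exponential losses. Let $L$ be the Lipschitz constant of $\ell$ on $[-B,B]$.

The labels enter the risk through the odd increasing function $\psi(z)=\ell(-z)-\ell(z)$:

$$R_{h,\nu}(f)=\mathbb E\,\ell(hf)+\mathbb E[\nu h\,\psi(f)]. \tag{2}$$

Since one of $\pm z$ is nonpositive, $\lambda\le\psi'\le 2L$ almost everywhere on $[-B,B]$.

## 3 Known Results for Passive Learning

Uniform convergence gives $\mathrm{Pas}(n)\le n^{-1/2+o(1)}$ (Haussler, 1992). Faster rates hold for sufficiently curved losses over convex classes (Bartlett, Jordan, and McAuliffe, 2006). We use three further facts, in which $\hat{\mathbb E}$ denotes an average over $m$ i.i.d. examples $Z_i$.

**(F1)** Let $\hat h$ minimize the empirical 0-1 risk over $\mathcal H$, whose VC dimension is at most $d$. Let $\varepsilon$ be the probability mass of $\{\hat h\ne h\}$. Then $\mathbb E\varepsilon\le Cd\log(2m)/((1-2\eta)^2m)$ (Massart and Nédélec, 2006). For fixed $\varepsilon_0>0$, the probability that $\varepsilon\ge\varepsilon_0$ is exponentially small in $m$, uniformly in $h$ and $\nu$ (Vapnik and Chervonenkis, 1971).

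**(F2)** Let $G_f$ and $w_f$ be uniformly bounded functions with $|G_f-G_{f'}|\le|w_f-w_{f'}|$ pointwise. Let $c(f)$ be bounded and deterministic, and let $\sigma_i$ be independent random signs. Symmetrization and contraction (Meir and Zhang, 2003) give

$$\mathbb E\sup_f\big[(\mathbb E-\hat{\mathbb E})G_f-c(f)\big]\le\mathbb E\sup_f\Big[\frac2m\sum_i\sigma_iw_f(Z_i)-c(f)\Big].$$

**(F3)** For a class of $[0,1]$-valued functions $G$ of pseudo-dimension at most $d$, and $\alpha\in(0,1)$, let

$$T_\alpha=\sup_G\big[|\hat{\mathbb E}G-\mathbb EG|-\alpha(\hat{\mathbb E}G+\mathbb EG)\big].$$

Then $\mathbb P(T_\alpha>x)\le(2m)^{Cd}e^{-\alpha xm/C}$ for all $x\ge1/m$, with $C$ universal (Haussler, 1992).

The next lemma is a routine consequence. Its linear case is an offset Rademacher calculation, as in Liang, Rakhlin, and Sridharan (2015).

**Lemma 1.** *Let $Z=(X,J)$ with $J\in\{-1,0,1\}$. Fix $g\in\mathcal F$ and put $G_f=J(\psi(f)-\psi(g))$. For $\alpha\in(0,1)$,*

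$$\mathbb E\sup_{f\in\mathcal F}\big[(\mathbb E-\hat{\mathbb E})G_f-\alpha\,\mathbb E|G_f|\big]\le\frac{Cd\,\Lambda(2m)}{\alpha m},$$

*where $C$ depends only on $\lambda$, $L$, and $B$.*

*Proof.* At each point, the positive and negative parts of $G_f/(4LB)$ are monotone functions of $f(X)$. Each therefore forms a class to which (F3) applies. For a member $G$ of either class,

$$|\hat{\mathbb E}G-\mathbb EG|\le\alpha\,\mathbb EG+\tfrac32\max\{T_{\alpha/3},0\}.$$

Integrating the tail bound proves the general case.

In the linear case, put $v=f-g$, so that $\mathbb E|G_f|\ge\frac{\lambda}{2B}\mathbb E[J^2v^2]$. Let $S(v)=\frac1m\sum_i\sigma_iJ_iv(X_i)$. By (F2), the quantity to be bounded is at most

$$\mathbb E\sup_{v\in V}\Big[4L\,S(v)-\frac{\alpha\lambda}{2B}\mathbb E[J^2v^2]\Big].$$

Expand $v$ in a basis $e_j$ that is orthonormal for $\mathbb E[J^2v^2]$, modulo null functions, and maximize each coordinate. Since $\mathbb E\,S(e_j)^2=1/m$, the result is at most $8L^2Bd/(\alpha\lambda m)$. □

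### 3.1 A Lower Bound from Two Noise Functions

Fix $h$, and suppose $\nu+\xi$ and $\nu-\xi$ are both noise functions. Define

$$D(\nu,\xi)=2R^*_\nu-R^*_{\nu+\xi}-R^*_{\nu-\xi}.$$

Since (2) is affine in $\nu$, every $f\in\mathcal F$ satisfies

$$\mathcal E_{\nu+\xi}(f)+\mathcal E_{\nu-\xi}(f)=D(\nu,\xi)+2\mathcal E_\nu(f). \tag{3}$$

Part (a) below is Le Cam's two-point method. Yang and Yuan (2026) use the same second difference for linear objectives under passive sampling.

**Lemma 2.** *Suppose an algorithm using $n$ labels has expected excess risk at most $M$ under $\nu+s\xi$ for every $s\in[-1,1]$. Let $\chi=\xi^2/(\nu(1-\nu))$, with $0/0=0$.*

*(a) If $\sup_x\chi(x)\le1/(8n)$, then $D(\nu,\xi)\le4M$. For a passive algorithm, $\mathbb E\chi\le1/(8n)$ suffices.*

*(b) If $\nu-|\xi|\ge\tau>0$ everywhere, then $D(\nu,\xi)\le16nM/\tau$.*

*Proof.* (a) Consider the law of everything the algorithm observes. A label at $x$ adds at most $\chi(x)$ to the Kullback–Leibler divergence of this law under $\nu\pm\xi$ from the law under $\nu$. By the chain rule and Pinsker's inequality, both total variation distances are at most $1/4$. The laws under $\nu+\xi$ and $\nu-\xi$ thus share mass at least $1/2$, and (3) gives $2M\ge D(\nu,\xi)/2$.

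(b) Let $k=\lceil\sqrt{n/\tau}\,\rceil$. Since $|\xi|\le1/4$, part (a) applies to each term of the identity

$$D(\nu,\xi)=\sum_{|i|<k}(k-|i|)\,D(\nu+i\xi/k,\ \xi/k).$$

The weights sum to $k^2\le4n/\tau$. □

Part (b) uses neither convexity nor compactness, and it already contains Theorem 1 of Hanneke and Yang (2010). Under their point-mass marginal, two positive noise levels have no common minimizer, so $D>0$.

## 4 General Results for Convex Losses

Our main result needs no assumption on the marginal, and no smoothness or curvature of the loss.

**Theorem 1.** *In the setting of Section 2, the following hold.*

*(i) There is a constant $C$, depending only on $\lambda,L,B,\eta$, such that for all $2\le n\le N\le n^2$,*

$$\mathrm{Pas}(N)\le16\,\mathrm{Act}(n)+Cd\,\Lambda(N)\frac{\sqrt n}{N}.$$

*(ii) If the problem is noise-sensitive, there is $c>0$ such that for all $n\ge2$,*

$$\mathrm{Act}(n)\ge c\max\Big\{\frac1n,\ \mathrm{Pas}\big(\lceil n^{3/2}\Lambda(n)\rceil\big)\Big\}.$$

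*(iii) If $\mathcal F$ is linear and the problem is not noise-sensitive, then $\mathrm{Pas}(n)\le C'e^{-c'n}$ for some $C',c'>0$.*

For linear classes, then, noise-sensitivity is necessary and sufficient for the $\Omega(1/n)$ bound. Active learning converges exponentially fast only when passive learning does too.

To derive (1), suppose a noise-sensitive problem has $\mathrm{Act}(n)=n^{-a+o(1)}$ and $\mathrm{Pas}(n)=n^{-b+o(1)}$. Uniform convergence and (ii) give $1/2\le b\le a\le1$. Taking $n=\lceil N^{2/(2a+1)}\rceil$ in (i) gives $b\ge2a/(2a+1)$.

*Proof of Theorem 1.* **(i)** Fix $h$ and $\nu$, and set

$$A=\mathrm{Act}(n),\qquad t=\frac1{3\sqrt n},\qquad \mu=\frac{\nu}{1+t}.$$

Shrinking $\nu$ to $\mu$ leaves room to perturb the noise in both directions without exceeding $\eta$. Let $g$ minimize $R_\mu$, and let $\Delta_f=|\psi(f)-\psi(g)|$.

If $|\xi|\le t\mu$, then $\mu\pm\xi$ are noise functions and $\xi^2/(\mu(1-\mu))\le t^2\le1/(8n)$. Lemma 2(a) and (3) therefore give $\mathcal E_{\mu+\xi}(g)\le4A$.

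Given $f\in\mathcal F$, choose $\xi=-t\mu h\,\mathrm{sign}(f-g)$. By (2),

$$R_{\mu+\xi}(f)-R_{\mu+\xi}(g)=\mathcal E_\mu(f)-t\,\mathbb E[\mu\Delta_f].$$

The left side is at least $-4A$, so

$$t\,\mathbb E[\mu\Delta_f]\le\mathcal E_\mu(f)+4A. \tag{4}$$

Choosing instead $\xi=t\mu$ gives $\mathcal E_\nu(g)\le4A$. Hence

$$\mathcal E_\nu(f)\le\mathcal E_\mu(f)+t\,\mathbb E[\mu\Delta_f]+4A\le2\mathcal E_\mu(f)+8A. \tag{5}$$

We now construct a passive algorithm that approximately minimizes $R_\mu$. Let $m=\lfloor N/2\rfloor$. From the first $m$ examples compute $\hat h$ as in (F1), and put $J=\hat h(X)\mathbb 1[Y\ne\hat h(X)]$. With $\hat{\mathbb E}$ the average over the next $m$ examples, return

$$\hat f\in\operatorname*{argmin}_{f\in\mathcal F}\Big\{\mathbb E\,\ell(\hat hf)+\frac{\hat{\mathbb E}[J\psi(f)]}{1+t}\Big\}.$$

The first term is an integral against the marginal and needs no further labels.

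Condition on $\hat h$, and let $Q(f)$ be the mean of this objective. Since $\ell(Yf)=\ell(\hat hf)+J\psi(f)$,

$$Q(f)=\frac{R_\nu(f)+t\,\mathbb E\,\ell(\hat hf)}{1+t},\qquad R_\mu(f)=\frac{R_\nu(f)+t\,\mathbb E\,\ell(hf)}{1+t}.$$

Thus $|Q(f)-R_\mu(f)|\le2LBt\varepsilon$, with $\varepsilon$ as in (F1).

Let $T\ge0$ be the supremum in Lemma 1 with $\alpha=t/4$. The definition of $\hat f$ gives

$$Q(\hat f)-Q(g)\le\frac{(\mathbb E-\hat{\mathbb E})G_{\hat f}}{1+t}\le T+\frac t4\,\mathbb E|G_{\hat f}|.$$

Moreover, $\mathbb E|G_f|\le2\mathbb E[\mu\Delta_f]+4LB\varepsilon$ for every $f$. Combining these bounds with (4),

$$\mathcal E_\mu(\hat f)\le T+\tfrac12\mathcal E_\mu(\hat f)+2A+5LBt\varepsilon.$$

By (5), it follows that $\mathcal E_\nu(\hat f)\le16A+4T+20LBt\varepsilon$. Lemma 1 gives $\mathbb ET\le Cd\Lambda(N)\sqrt n/N$. Since $\log N\le2\sqrt n$, (F1) gives $t\,\mathbb E\varepsilon\le Cd/N$. This proves (i).

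**(ii)** Choose $h$ witnessing noise-sensitivity, and let $g$ minimize the risk under the constant noise function $\eta/2$. There is $\xi$ with $|\xi|\le\eta/2$ and $\mathcal E_{\eta/2+\xi}(g)>0$. By continuity, the same holds with $s\xi$ in place of $\xi$ for some $s\in(0,1)$.

Then $D(\eta/2,s\xi)>0$ by (3). Lemma 2(b), with $\tau=(1-s)\eta/2$, gives $\mathrm{Act}(n)\ge c/n$. For $N=\lceil n^{3/2}\Lambda(n)\rceil$, the last term in (i) is $O(1/n)$ and hence $O(\mathrm{Act}(n))$.

**(iii)** For each $h$, let $f_h$ minimize $R_{h,\nu}$ for all $\nu$. Its optimality under $\nu=\frac\eta2(1-h\,\mathrm{sign}(f-f_h))$ implies

$$\mathcal E_{h,\eta/2}(f)\ge\frac\eta2\,\mathbb E|\psi(f)-\psi(f_h)|\ge\frac{\eta\lambda}2\,\mathbb E|f-f_h|.$$

Take $h,h'\in\mathcal H$ and $v=f_h-f_{h'}$. The integrands of $R_{h,\eta/2}$ and $R_{h',\eta/2}$ are $L$-Lipschitz in $f$ and agree where $h=h'$. Therefore

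$$\eta\lambda\,\mathbb E|v|\le\mathcal E_{h,\eta/2}(f_{h'})+\mathcal E_{h',\eta/2}(f_h)\le2L\,\mathbb E\big[|v|\,\mathbb 1[h\ne h']\big].$$

As $V$ is finite-dimensional, there is $K$ such that every $v\in V$ satisfies $|v|\le K\,\mathbb E|v|$ almost surely. So $f_h=f_{h'}$ almost surely whenever $\mathbb P(h\ne h')<\eta\lambda/(2LK)$. By (F1), the passive algorithm that returns $f_{\hat h}$ has zero excess risk except with exponentially small probability. □

## 5 Two-Dimensional Linear Functions with the Hinge Loss

We next show that no constraint beyond (1) holds in general. Let $\ell(z)=\max\{1-z,0\}$ and $\mathcal X=[-1,1]\times[0,1]$. Given $a\in[1/2,1]$, write $\|\cdot\|$ for the $p$-norm on $\mathbb R^2$ with $p=2a$, and $\|\cdot\|_*$ for its dual norm. We use the convex class

$$\mathcal F=\{f_\theta(x)=3+\langle\theta,x\rangle:\ \|\theta\|_*\le1\}.$$

**Theorem 2.** *For every $\eta\in(0,1/2)$ and every pair $(a,b)$ satisfying (1), there is a marginal on $\mathcal X$ for which*

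$$\mathrm{Act}(n)=n^{-a+o(1)}\qquad\text{and}\qquad\mathrm{Pas}(n)=\Theta(n^{-b}).$$

*If $b>2a/(2a+1)$, then $\mathrm{Act}(n)=\Theta(n^{-a})$.*

The marginal does not depend on $n$. For $(a,b)=(1,2/3)$ it is uniform, and the constraint set is the Euclidean disc. This case shows that the exponent $3/2$ in Theorem 1 cannot be lowered.

*Proof of Theorem 2.* Suppose first that $1/2<b<1$, and define $\beta>0$ by $b=(\beta+1)/(\beta+2)$. Let $X=(U,W)$ have independent coordinates, with $U$ uniform on $[-1,1]$ and $\mathbb P(W\le w)=w^\beta$ on $[0,1]$.

Every $f_\theta$ is at least $1$, so $h\equiv+1$ and only negative labels incur a loss. Writing $y=\mathbb E[\nu X]$ and $\rho=\|y\|\le1$,

$$R_\nu(f_\theta)=4\,\mathbb E\nu+\langle\theta,y\rangle,\qquad R^*_\nu=4\,\mathbb E\nu-\rho.$$

*Lower bounds.* For $w,\delta\in(0,1]$, take $\nu=\frac\eta2\mathbb 1[W\le w]$ and $\xi=\delta U\nu$. Under $\nu$ the vector $y$ equals $(0,y_2)$, and under $\nu\pm\xi$ it equals $(\pm y_1,y_2)$, where

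$$y_1=\frac{\eta\delta w^\beta}{6},\qquad y_2=\frac{\eta\beta w^{\beta+1}}{2(\beta+1)}.$$

Thus $D(\nu,\xi)=2(\|(y_1,y_2)\|-y_2)$, while $\chi\le\delta^2\mathbb 1[W\le w]$.

For active algorithms, take $w=1$ and $\delta=(8n)^{-1/2}$. Then $D=\Theta(\delta^p)=\Theta(n^{-a})$. For passive algorithms, take $w=\delta=(8n)^{-1/(\beta+2)}$. Then $\mathbb E\chi\le1/(8n)$ and $D=\Theta(w^{\beta+1})=\Theta(n^{-b})$. Lemma 2(a) gives both lower bounds.

*Upper bounds.* We may assume $\rho>0$, since otherwise every function is optimal. Given an estimate $\hat y=y+e$, let $\hat\theta$ minimize $\langle\theta,\hat y\rangle$. Since $y=2\hat y-(\hat y+e)$,

$$\mathcal E_\nu(f_{\hat\theta})\le\|\hat y-e\|+\|\hat y+e\|-2\|\hat y\|\le2(\|\hat y\|^p+\|e\|^p)^{1/p}-2\|\hat y\|.$$

The second step uses $|s+t|^p+|s-t|^p\le2|s|^p+2|t|^p$, valid for $1\le p\le2$.

The last expression is at most $2\|e\|$ and at most $2\|e\|^p/\|\hat y\|^{p-1}$. One of $\|e\|$ and $\|\hat y\|$ is at least $\rho/2$, and the excess risk never exceeds $2\rho$. Hence

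$$\mathcal E_\nu(f_{\hat\theta})\le\min\{2\rho,\ 4\|e\|^p\rho^{1-p}\}. \tag{6}$$

We estimate $y$ by importance weighting. Fix $\gamma\in[0,1]$ with $\gamma<\beta$, so that $K_\gamma=\mathbb E\,W^{-\gamma}$ is finite. Request the labels of $n$ independent points with density $W^{-\gamma}/K_\gamma$ relative to the marginal. Such a point can be extracted from the unlabeled sequence by drawing a dyadic range for $W$ and then using rejection sampling. The case $\gamma=0$ is passive learning.

The estimate $\hat y=\frac1n\sum_iK_\gamma W_i^\gamma\mathbb 1[Y_i=-1]X_i$ is unbiased, and

$$\mathbb E\|e\|^2\le\frac{4K_\gamma}{n}\,\mathbb E[\nu W^\gamma].$$

Split this expectation at $w=\rho^{1/(\beta+1)}$. Since $\mathbb E[\nu W]\le\rho$,

$$\mathbb E[\nu W^\gamma]\le w^{\beta+\gamma}+w^{\gamma-1}\rho=2\rho^{2-1/b_\gamma},\qquad\text{where } b_\gamma=\frac{\beta+1}{\beta+2-\gamma}.$$

By (6) and Jensen's inequality,

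$$\mathbb E\,\mathcal E_\nu(f_{\hat\theta})\le C\rho\min\{1,(n\rho^{1/b_\gamma})^{-a}\}\le Cn^{-\min\{a,b_\gamma\}}.$$

As $b_0=b\le a$, this proves the passive upper bound. If $\beta>1$, take $\gamma=1$, for which $b_\gamma=1\ge a$. If $\beta\le1$, let $\gamma$ increase to $\beta$. Then $b_\gamma$ tends to $b/(2(1-b))$, which is at least $a$, and strictly larger when $b>2a/(2a+1)$. This proves the active upper bounds.

The only remaining pairs are $(1/2,1/2)$ and $(1,1)$. For these, take $W\equiv1$. The active lower bound goes through with $y_2=\eta/2$. Since now $\mathbb E\nu\le\rho$, passive sampling gives $\mathbb E\|e\|^2\le4\rho/n$, and (6) yields the matching bound $O(n^{-a})$. □

## 6 Convex Linear Classes with Noise Bounded Away from Zero

The passive lower bound above confines the noise to a shrinking region. We now show that when there is noise everywhere, the savings are at most a constant factor. The comparison holds near each individual distribution, and the passive algorithm is ordinary empirical risk minimization.

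Let $\mathcal F$ be convex and linear. Identify functions that agree almost surely, assume $V\ne\{0\}$, and give $V$ the $L_2$ inner product of the marginal. Define

$$\kappa=\sup_{v\in V\setminus\{0\}}\frac{\|v\|_2}{\|v\|_1}.$$

Fix $\tau>0$ and $r\in(0,\tau/2]$. Consider any $h\in\mathcal H$ and any $\nu$ with $\tau\le\nu\le\eta-r$. Let $\mathrm{ERM}_\nu(N)$ be the expected excess risk under $(h,\nu)$ of an empirical risk minimizer on $N$ examples. Let $\mathrm{Act}_\nu(n)\le\mathrm{Act}(n)$ be the active minimax risk over only those $(h,\nu')$ with $|\nu'-\nu|\le r$ everywhere.

**Theorem 3.** *There is a universal constant $C$ such that, whenever $N\ge C\dfrac{L^2\kappa^2}{\lambda^2\tau}\,n$,*

$$\mathrm{ERM}_\nu(N)\le\tfrac12\mathrm{Act}_\nu(n)+O(n^{-3/2}),$$

*uniformly in $N$, $h$, and $\nu$. Unless one function is optimal for all of the above $\nu'$, it follows that $\mathrm{ERM}_\nu(N)\le\mathrm{Act}_\nu(n)$ for all sufficiently large $n$.*

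For the hinge and logistic losses, $L/\lambda\le2$. For affine functions under a log-concave marginal on a bounded domain, $\kappa$ is at most a universal constant (Borell, 1974). The savings are then $O(1/\tau)$ in every dimension and for every compact convex constraint set.

The following lemma is what allows us to treat nonsmooth losses. Fix a minimizer $f^*$ of $R_\nu$, and write $\mathcal E=\mathcal E_\nu$.

**Lemma 3.** *There is a bounded function $q\ge\lambda$ such that, for all $\rho\ge0$, all $\xi$ with $|\xi|\le\rho\nu$, and all $f\in\mathcal F$,*

$$\big|R_{\nu+\xi}(f)-R_{\nu+\xi}(f^*)-\mathcal E(f)-\mathbb E[\xi qh(f-f^*)]\big|\le\rho\,\mathcal E(f).$$

*Proof.* Consider the pairs of measurable selections $s_\pm\in\partial\ell(\pm hf^*)$. They form a convex, weakly compact subset of $L_2\times L_2$. For $v=f-f^*$, the directional derivative of $R_\nu$ at $f^*$ along $v$ is the maximum over these pairs of

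$$I(v)=\mathbb E\big[((1-\nu)s_+-\nu s_-)hv\big].$$

This derivative is nonnegative because $\mathcal F$ is convex. By the minimax theorem (Sion, 1958), a single pair has $I(f-f^*)\ge0$ for all $f\in\mathcal F$.

For that pair, let $q=-s_+-s_-\ge\lambda$ and

$$E_\pm=\ell(\pm hf)-\ell(\pm hf^*)\mp s_\pm hv\ge0.$$

Then $\mathcal E(f)=\mathbb E[(1-\nu)E_++\nu E_-]+I(v)$, and

$$h(\psi(f)-\psi(f^*))=qhv+E_--E_+.$$

By (2), the quantity to be bounded equals $|\mathbb E[\xi(E_--E_+)]|$. This is at most $\rho\,\mathcal E(f)$, since $\nu\le1-\nu$. □

*Proof of Theorem 3.* Let $G$ be a standard Gaussian vector in $V$, and define

$$\Phi(z)=\max_{f\in\mathcal F}\big[\langle z,f-f^*\rangle-\mathcal E(f)\big],\qquad\Gamma(s)=\mathbb E\,\Phi(sG).$$

The function $\Phi$ is convex, with $0\le\Phi(z)\le2B\|z\|_2$. Hence $\Gamma(cs)\le c\,\Gamma(s)$ for $c\in[0,1]$. With $\zeta=\lambda\sqrt\tau/(\kappa\sqrt n)$, we will show that

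$$\mathrm{ERM}_\nu(N)\le\Gamma(8L/\sqrt N)+O(N^{-3/2}),\qquad\mathrm{Act}_\nu(n)\ge\Gamma(\zeta/20)-O(n^{-3/2}). \tag{7}$$

The first claim of the theorem then holds with $C=320^2$. For the second claim, $f^*$ is suboptimal under some $\nu+\xi$ with $|\xi|\le r$. So $\mathrm{Act}_\nu(n)=\Omega(1/n)$ by (3) and Lemma 2(b), which absorbs the error term.

Our lower bound expresses a Bayes risk as a gap in Jensen's inequality, as Yang and Yuan (2026) do for linear objectives with passive Gaussian data. The additional work here is to handle convex losses and adaptive requests.

*Step 1: the passive bound.* Let $\varphi:\mathcal X\to V$ be a bounded map with $\langle\varphi(X),v\rangle=v(X)$ almost surely, so that $\mathbb E\,\varphi\varphi^\top=I$. An empirical risk minimizer $\hat f$ satisfies

$$\mathcal E(\hat f)\le\sup_f\big[2(\mathbb E-\hat{\mathbb E})(\ell(Yf)-\ell(Yf^*))-\mathcal E(f)\big].$$

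Apply (F2), and then use Jensen's inequality to replace the signs by $\sqrt{\pi/2}$ times standard Gaussians. With $\hat\Sigma=\hat{\mathbb E}\,\varphi\varphi^\top$, this gives

$$\mathrm{ERM}_\nu(N)\le\mathbb E\,\Phi\Big(\frac{4L}N\sum_i\sigma_i\varphi(X_i)\Big)\le\mathbb E\,\Phi\Big(4L\sqrt{\frac\pi{2N}}\;\hat\Sigma^{1/2}G\Big).$$

When $\hat\Sigma\preceq2I$, Jensen's inequality bounds the expectation over $G$ by $\Gamma(8L/\sqrt N)$. The complementary event has exponentially small probability by Hoeffding's inequality. This proves the first half of (7).

*Step 2: a family of perturbations.* Partition $\mathcal X$ into finitely many cells $\mathcal X_1,\dots,\mathcal X_m$, on each of which the range of $\varphi$ has diameter at most $1/(2\kappa)$. The partition does not depend on $n$, $h$, or $\nu$. Put $u_j=\mathbb E[\varphi\mathbb 1_{\mathcal X_j}]$. Each $v\in V$ is within $\|v\|_2/(2\kappa)$ of its cell averages, so

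$$\sum_j|\langle u_j,v\rangle|\ge\|v\|_1-\frac{\|v\|_2}{2\kappa}\ge\frac{\|v\|_2}{2\kappa}. \tag{8}$$

Let $g(u)$ be the mean of the sign of an $N(u,1)$ variable. Then $|g(u)|\le\min\{1,|u|\}$ and $g(u)=\sqrt{2/\pi}\,u+O(|u|^3)$. For $\gamma\in\mathbb R^m$, define the flip probabilities

$$\nu_\gamma(x)=\nu(x)-\frac{\tau\lambda\,h(x)\,g(\gamma_j)}{q(x)}\in[0,1]\qquad(x\in\mathcal X_j).$$

Write $z=\sum_j\gamma_ju_j$ and $\omega=\tau\lambda\sqrt{2/\pi}$. Apply Lemma 3 with $\rho=\min\{1,\|\gamma\|_\infty\}$, using $\mathcal E\le2LB$ when $\rho>1/8$. Uniformly in $f$, we obtain

$$\big|R_{\nu_\gamma}(f)-R_{\nu_\gamma}(f^*)-\mathcal E(f)+\omega\langle z,f-f^*\rangle\big|\le\tfrac18\mathcal E(f)+O(\|\gamma\|_\infty^3). \tag{9}$$

*Step 3: Gaussian observations.* We may assume that no label is requested twice. A request at $x\in\mathcal X_j$ can be answered by first tossing an independent coin.

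- With probability $2\tau$, draw $Z\sim N(\gamma_j,1)$ and flip $h(x)$ with probability $\frac12\big(1-\lambda h(x)\,\mathrm{sign}(Z)/q(x)\big)$.
- Otherwise, flip $h(x)$ with probability $(\nu(x)-\tau)/(1-2\tau)$.

The total flip probability is exactly $\nu_\gamma(x)$. Reveal the coins and the variables $Z$ to the learner. Except with exponentially small probability, at most $3\tau n$ coins select the first option. We condition on any such outcome of the coins.

*Step 4: the prior.* Under an auxiliary prior $\pi_0$, let the $\gamma_j$ be independent $N(0,m/(\tau n))$ variables. Suppose $k_j$ of the Gaussian observations come from cell $j$. The learner's choices contribute no factor involving $\gamma$ to the likelihood. The posterior is therefore Gaussian, with independent coordinates of precisions $\tau n/m+k_j$.

These precisions sum to at most $4\tau n$. By Cauchy–Schwarz and (8), the posterior covariance $S$ of $z$ satisfies

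$$\langle v,Sv\rangle=\sum_j\frac{\langle u_j,v\rangle^2}{\tau n/m+k_j}\ge s^2\|v\|_2^2,\qquad\text{where } s=\frac1{4\kappa\sqrt{\tau n}}.$$

This holds however the requests are allocated. In particular, the prior covariance $S_0$ of $z$ satisfies $S_0\succeq s^2I$.

The prior $\pi$ that we use has density proportional to

$$\exp\big(-\tfrac12\langle z,(s^{-2}I-S_0^{-1})z\rangle\big)$$

relative to $\pi_0$. Under $\pi$ we have $z\sim N(0,s^2I)$. Also, $\gamma$ is a centered Gaussian with covariance no larger than under $\pi_0$, so $\mathbb E\|\gamma\|_\infty^3=O(n^{-3/2})$.

The posterior is reweighted by the same factor. Thus $z$ has a Gaussian posterior, with mean $\bar z$ and covariance

$$S'=(S^{-1}+s^{-2}I-S_0^{-1})^{-1}\succeq s^2I/2.$$

Let $G_1,G_2$ be fresh standard Gaussian vectors, and let $z'=\bar z+(S'-s^2I/2)^{1/2}G_1$. Then $z'+sG_2/\sqrt2$ has the law of $z$. Dividing characteristic functions shows that $z'\sim N(0,s^2I/2)$. By Jensen's inequality,

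$$\mathbb E\,\Phi(c\bar z)\le\Gamma(cs/\sqrt2)\qquad\text{for all }c>0. \tag{10}$$

*Step 5: the Bayes risk.* By (9), the output $\hat f$ of any active algorithm satisfies

$$\mathcal E_{\nu_\gamma}(\hat f)\ge\tfrac98\Phi\big(\tfrac89\omega z\big)-\big[\omega\langle z,\hat f-f^*\rangle-\tfrac78\mathcal E(\hat f)\big]-O(\|\gamma\|_\infty^3).$$

Given the learner's observations, the bracket has mean at most $\frac78\Phi(\frac87\omega\bar z)$. Put $x=\frac89\omega s$, which is at least $\zeta/6$. By (10) and $9/(7\sqrt2)<1$, the Bayes risk is, up to $O(n^{-3/2})$, at least

$$\frac98\Gamma(x)-\frac78\Gamma\Big(\frac{9x}{7\sqrt2}\Big)\ge\frac98\Big(1-\frac1{\sqrt2}\Big)\Gamma(x)\ge0.3\,\Gamma(\zeta/6)\ge\Gamma(\zeta/20).$$

Finally, $|\nu_\gamma-\nu|\le r$ unless $\|\gamma\|_\infty>r/\tau$, an event of probability $O(n^{-3/2})$ by Markov's inequality. Excess risks are bounded, so this event and the excluded outcomes of the coins change the bound by $O(n^{-3/2})$. This proves the second half of (7). □

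## 7 Discussion

Hanneke and Yang (2010) explained their lower bounds by the need to estimate the magnitude of the noise, which keeps a learner from focusing its requests. Theorem 3 confirms that explanation for convex linear classes when there is noise everywhere. Theorem 2 shows where it fails: the hardest noise patterns may occupy a small region known in advance, and oversampling that region improves the rate. Theorem 1 shows that no strategy, however adaptive, obtains a larger gain in the exponent than this one does.

Several questions remain. We do not know whether the logarithm in Theorem 1 is needed for nonlinear classes. The constant in Theorem 3 is not optimized, and the budget at which its error term becomes negligible depends on the marginal and may be exponential in $d$. All of our results concern proper learners, and we leave the comparison for improper learners open.
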